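# Sharp Sparsity Bounds for the Exact Variational Information Bottleneck Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational information bottleneck network (VIBNet) compresses a model by attaching a Gaussian gate to each neuron and removing the neurons whose signal-to-noise ratio $\alpha_j$ is small. Its known sparsity guarantee concerns a quadratic surrogate of the training energy: at rank $r$, local minima of the surrogate have at most $r+1$ active neurons. We analyze the exact energy instead. For an arbitrary data term of rank $r$, every local minimum has at most $r$ neurons with $\alpha_j>1$ and at most $r(r+3)/2$ active neurons. The second bound is attained by losses arbitrarily close to quadratic, so the surrogate guarantee is unstable. Thresholding restores a count linear in $r$. For losses with condition number $\kappa$, at most $r+100r(\log\kappa/\tau)^{2/3}$ neurons reach any threshold $\tau\le1$, whatever the width and the regularization weights. For bounded $\kappa$, these bounds are optimal up to constants.

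## 1. Introduction

Pruning by regularization is useful only if the minima that training reaches are sparse. Since gradient methods need not find global minima, one would like a guarantee for all local ones.

Dai, Zhu and Wipf (2018) gave such a guarantee when they introduced VIBNet. They replace the data term by a quadratic upper bound $z^\top A^\top Az+b^\top z+c$ in the gate vector $z$. Their Proposition 3 states that every local minimum of the resulting energy has at most $\operatorname{rank}[A]+1$ active neurons.

Local minima of an upper bound need not be local minima of the energy being trained. Moreover, a quadratic loss is linear in the gate variances, while a general loss couples them. We determine how much this coupling costs. There are three contributions.

1. We find the largest possible number of active neurons at a local minimum of the exact energy, with no convexity or smoothness assumption (Proposition 1).

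2. We show that the number of neurons surviving a fixed threshold is linear in the rank and sublogarithmic in the condition number (Proposition 2). This is our main result. It contains the quadratic guarantee as the case $\kappa=1$, and it tolerates a small nonconvex term of full rank.

3. We construct local minima that match these bounds when $\kappa$ is bounded and when $\kappa$ is very large (Proposition 3).

## 2. Related Work on Sparse Local Minima

For least squares with a separable concave penalty, rank bounds on the support of local minima are classical (Rao et al., 2003). Analogous results hold for sparse Bayesian learning (Wipf & Rao, 2004; Wipf et al., 2011). Dai et al. (2018), the closest work to ours, reduce their surrogate to this setting by eliminating each gate variance in closed form. That step requires a quadratic loss.

Pieper and Petrosyan (2020) prove that local solutions of concavely penalized shallow networks are finitely supported, with at most one neuron per sample. Their networks are deterministic, so there are no variances to couple. For stochastic networks, Trippe and Turner (2018) describe pruning by mean-field inference. Zhang and Randrianarisoa (2026) prove that global minimizers keep at most one neuron in a scalar-output linear network with Gaussian likelihood and whitened inputs. We know of no earlier rank bound for local minima of the exact VIBNet energy with a general loss.

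Several of our tools are borrowed. The count in Proposition 1 is the classical concavity argument, applied jointly to means and covariances. Bounding matrix-valued Gaussian polynomials by flattenings of their coefficient tensors goes back to Haagerup and Pisier (1993); see Bandeira et al. (2025). Estimating such moments one pairing at a time follows Buchholz (2001). Taking moments of order $\log\kappa$ is the device behind level-$k$ inequalities (O'Donnell, 2014). We also use complex interpolation in the manner of Riesz–Thorin and Stein.

## 3. Model Setup

Index the gated neurons of all layers by $j=1,\dots,m$, and let $z=\mu+\sigma\odot\epsilon$ with $\epsilon\sim\mathcal N(0,I)$. With the network weights fixed, the VIBNet energy is

$$\mathcal L(\mu,\sigma)=\mathbb E\,g(z)+\sum_{j=1}^m\gamma_j\log(1+\alpha_j),\qquad \alpha_j=\mu_j^2/\sigma_j^2, \tag{1}$$

where $g$ is the data term and $\gamma_j>0$.

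We allow $\sigma_j=0$ when $\mu_j=0$, and then set $\alpha_j=0$. Neuron $j$ is *active* if $\alpha_j>0$, so the number of active neurons is $\|\alpha\|_0=\|\mu\|_0$. A local minimum over weights and gates together is also a local minimum of (1), with or without weight decay.

We consider data terms

$$g(z)=G(Az)+b^\top z+R(z),\qquad \operatorname{rank}[A]\le r,\quad r\ge1. \tag{2}$$

We write $g\in\mathcal C(r,\kappa,\delta)$ if $G$ and $R$ are $C^2$ and satisfy, everywhere,

$$I\preceq\nabla^2G\preceq\kappa I,\qquad -\delta\operatorname{diag}[A^\top A]\preceq\nabla^2R\preceq\delta\operatorname{diag}[A^\top A]. \tag{3}$$

Thus $\kappa$ measures the departure from a quadratic loss, and $\delta$ the departure from rank $r$. The conditioning of $A$ is unrestricted. The surrogates of Dai et al. form the class $\mathcal C(r,1,0)$.

Logarithms are natural, and $c,C$ denote positive absolute constants.

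## 4. Intrinsic Sparsity of the Exact Energy

We begin with what follows from the rank alone.

**Proposition 1** *Let $g$ have the form (2) with $R=0$ and with $G$ measurable and of polynomial growth. At every local minimum of (1), at most $r$ neurons have $\alpha_j>1$, and*

$$\|\alpha\|_0\le r(r+3)/2. \tag{4}$$

*The inequality is strict if $b=0$. More generally, if $g(z)=\sum_iG_i(A_iz)+b^\top z$ is a finite sum of such terms with ranks $r_i$, then $\|\alpha\|_0\le\sum_ir_i(r_i+3)/2$.*

A natural source of quadratic upper bounds is a curvature bound $\nabla^2g\preceq2A^\top A$. If $g$ is also bounded below, then it is concave, hence constant, on every line parallel to $\ker A$. In that situation Proposition 1 applies to $g$ itself.

The last statement of the proposition covers the first gated layer of a fully connected ReLU network of any depth. Suppose that $n$ samples are processed separately and that the next weight matrix $W$ has rank $q$. Take $A_i=W\operatorname{diag}[f_i]$, where $f_i$ is the activation vector of sample $i$, and integrate out the later gates. The layer then has at most $nq(q+3)/2$ active neurons at every local minimum.

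## 5. Analysis of Thresholded Pruning

The quadratic growth in (4) cannot be avoided, as Section 6 shows. In practice, however, a neuron is kept only if $\alpha_j$ reaches a positive threshold. Far fewer neurons can do so.

**Proposition 2** *Let $g\in\mathcal C(r,\kappa,\delta)$, and let $0<\tau\le1$ satisfy $\tau\ge16\delta$. At any local minimum of (1), let $k$ be the number of neurons with $\tau\le\alpha_j\le1/(16\delta)$, with no upper restriction if $\delta=0$. Then*

$$k\le r+100\,r\left(\frac{\log\kappa}{\tau}\right)^{2/3}, \tag{5}$$

*and also*

$$k\le Cr\left(\frac{\log(2r)}{\tau}+\sqrt{\frac{\log\kappa}{\tau}}\right). \tag{6}$$

Neither bound involves the width $m$, the weights $\gamma_j$, or the value of the energy.

Take $\delta=0$ and sort the ratios as $\alpha_{(1)}\ge\alpha_{(2)}\ge\cdots$. Propositions 1 and 2 give the decay law

$$\alpha_{(r+j)}\le\min\left\{1,\ 1000\,(r/j)^{3/2}\log\kappa\right\},\qquad j\ge1. \tag{7}$$

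At $\kappa=1$ the right side vanishes, so $\|\alpha\|_0\le r$. This is the guarantee of Dai et al. without the extra one.

The proof first shows that each surviving neuron supplies a direction of negative curvature for the penalty. Apart from $r$ directions and a small contribution from $R$, this curvature must be offset by the mean fourth derivative of $G$. We then prove that this tensor cannot be large in many directions at once. Only the Hessian bound (3) is needed for that step.

## 6. Worst-Case Examples and Discussion

### 6.1 Matching Constructions

**Proposition 3** *Let $r\ge1$ and $\kappa>1$.*

*(a) There are $g\in\mathcal C(r,\kappa,0)$ and weights $\gamma_j$ for which (1) has a strict local minimum with $r(r+3)/2$ active neurons. With $b=0$, the value $r(r+3)/2-1$ is attained.*

*(b) For every $0<\tau\le1/2$ there is a nonnegative $g\in\mathcal C(r,\kappa,0)$ with $b=0$, and a common weight $\gamma_j=\gamma$, for which (1) has a strict local minimum where at least*

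$$c\,\min\left\{r^2,\ r+r\left(\frac{\min\{1,\log\kappa\}}{\tau}\right)^{2/3}+r\left(\frac{\log\kappa}{\tau}\right)^{1/2}\right\}$$

*neurons have $\alpha_j\ge\tau$.*

Let $K(r,\kappa,\tau)$ be the largest number of neurons with $\alpha_j\ge\tau$ over all local minima with $g\in\mathcal C(r,\kappa,0)$. For $\tau\le1/2$, the three propositions determine $K$ up to absolute constants in the following ranges.

| Range of $\kappa$ | Order of $K(r,\kappa,\tau)$ |
|---|---|
| $1\le\kappa\le e$ | $\min\{r^2,\ r+r(\log\kappa/\tau)^{2/3}\}$ |
| $\log\kappa\ge\log^2(2r)/\tau$ | $\min\{r^2,\ r(\log\kappa/\tau)^{1/2}\}$ |

The first row holds on any bounded range of $\kappa$, with constants depending on the range. In particular, the exponent $3/2$ in (7) is optimal for every fixed $\kappa>1$.

### 6.2 Discussion

The worst-case number of active neurons jumps from $r$ to $r(r+3)/2$ as soon as $\kappa>1$. By (7), the additional neurons have ratios that tend to zero as $\kappa\to1$. So the prediction of the quadratic surrogate is stable only after thresholding.

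We have not determined $K$ between the two ranges of the table. For fixed $\tau$, the best exponent of $\log\kappa$ that is uniform in $r$ lies between $1/2$ and $2/3$. Our extremal data terms are constructed directly and do not come from trained networks. Finally, like the quadratic guarantee, our bounds are informative only when the data term has low rank, exactly or in the sense of (3).

## Appendix A. Derivation of the First and Second Variations

Fix $(\mu,\sigma)$ and put $\beta_j=\mu_j/\sigma_j$ for active $j$. Factor $A\operatorname{diag}[\sigma]=UV$, where $U$ is injective and $V$ has $\rho\le r$ orthonormal rows. The columns of $V$ satisfy

$$\sum_jv_jv_j^\top=I_\rho,\qquad \sum_j|v_j|^2\le r.$$

Let $u=V\epsilon\sim\mathcal N(0,I_\rho)$ and $\Gamma(u)=G(A\mu+Uu)$. Define

$$H=\mathbb E\nabla^2\Gamma,\qquad T_3=\mathbb E\nabla^3\Gamma,\qquad T=\mathbb E\nabla^4\Gamma,\qquad h_j=v_j^\top Hv_j.$$

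These expectations are defined by moving the derivatives onto the Gaussian density. They exist without smoothness and are fully symmetric tensors. We write $T[B,B]=\sum T_{abcd}B_{ab}B_{cd}$.

For vectors $x,y$ supported on the active neurons, consider the path

$$\mu_j(t)=\mu_j+t\sigma_jx_j,\qquad \sigma_j(t)^2=\sigma_j^2(1+ty_j).$$

Along it, the argument of $\Gamma$ has law $\mathcal N(tw,I+tB)$, where

$$w=\sum_jx_jv_j,\qquad B=\sum_jy_jv_jv_j^\top.$$

By the heat equation, each $t$-derivative applies $w\cdot\nabla+\frac12\langle B,\nabla^2\rangle$ to $\Gamma$. When $R=0$, this gives

$$\mathcal L'(0)=\langle\mathbb E\nabla\Gamma,w\rangle+\tfrac12\sum_jh_jy_j+\sum_jb_j\sigma_jx_j+\sum_j\gamma_j\frac{2\beta_jx_j-\alpha_jy_j}{1+\alpha_j}, \tag{8}$$

$$\mathcal L''(0)=w^\top Hw+T_3[w,B]+\tfrac14T[B,B]+\sum_j\gamma_j\frac{2(1-\alpha_j)x_j^2-4\beta_jx_jy_j+\alpha_j(2+\alpha_j)y_j^2}{(1+\alpha_j)^2}. \tag{9}$$

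For general $R$, let $\Xi=\operatorname{diag}[\sigma]\,\nabla^2R(z)\,\operatorname{diag}[\sigma]$. Differentiate $R\big(\mu+\sigma\odot(tx+\sqrt{1+ty}\odot\epsilon)\big)$ and integrate by parts. This adds to (8) a term linear in $x$ and the term $\frac12\sum_jy_j\mathbb E\Xi_{jj}$. It adds to (9) the quantity

$$\mathbb E\left[(x+\tfrac12y\odot\epsilon)^\top\Xi\,(x+\tfrac12y\odot\epsilon)\right]-\tfrac14\sum_jy_j^2\,\mathbb E\Xi_{jj}. \tag{10}$$

In particular, at a local minimum every active neuron satisfies

$$h_j+\mathbb E\Xi_{jj}=\frac{2\gamma_j\alpha_j}{1+\alpha_j}>0. \tag{11}$$

## Appendix B. Proof of Proposition 1

If $r+1$ neurons have $\alpha_j>1$, choose $x\ne0$ supported on them with $w=0$, and take $y=0$. Then (9) is negative, a contradiction.

Now let $g=\sum_iG_i(A_iz)+b^\top z$. Suppose that some $y\ne0$, supported on the active neurons, satisfies

$$A_i(\mu\odot y)=0,\qquad A_i\operatorname{diag}[\sigma^2\odot y]A_i^\top=0\qquad\text{for all }i.$$

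Multiply both $\mu_j$ and $\sigma_j^2$ by $1+ty_j$. The law of each $A_iz$ is unchanged, the term $b^\top\mu$ is affine in $t$, and the penalty $\sum_j\gamma_j\log(1+\alpha_j(1+ty_j))$ is strictly concave in $t$. This is impossible at a local minimum. The displayed system has at most $\sum_ir_i(r_i+3)/2$ independent equations, which proves the count.

For a single term, we have shown that the pairs $(\beta_jv_j,v_jv_j^\top)$ of the active neurons are linearly independent. If $b=0$, then (8) and (11) give $\beta_j\langle\mathbb E\nabla\Gamma,v_j\rangle+h_j=0$. All these pairs therefore lie in the kernel of

$$(w,B)\mapsto\langle\mathbb E\nabla\Gamma,w\rangle+\langle H,B\rangle.$$

If any neuron is active, this functional is nonzero because $h_j>0$. Hence (4) is strict. $\square$

## Appendix C. A Bound on the Mean Fourth Derivative

A *flattening* of a tensor $S=(S_{abcd})$ is the matrix obtained by splitting its four indices into row and column indices. For example, $13|24$ has rows $(a,c)$ and columns $(b,d)$. We call the four flattenings that isolate one index *thin*. All norms of flattenings are operator norms. The pairing $\langle T,S\rangle=\sum T_{abcd}S_{abcd}$ is bilinear, also for complex $S$.

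**Lemma 4** *Let $\Gamma$ be $C^2$ on $\mathbb R^\rho$, with $H_0\preceq\nabla^2\Gamma\preceq\kappa H_0$ for some $H_0\succ0$. Define $H$ and $T$ as in Appendix A. Let $S$ be a real tensor whose thin flattenings and $12|34$ flattening have norm at most one. Then, for every $\Delta\succ0$,*

$$\left|\left\langle T,(H^{-1/4}\Delta^{1/2})^{\otimes4}S\right\rangle\right|\le42\,\log\kappa\ \operatorname{tr}\Delta^2.$$

*Proof.* If $\kappa=1$, then $T=0$. Assume $\kappa>1$ and put $N=\nabla^2\Gamma(u)$. Then $0\preceq N\preceq\kappa H$, and

$$T_{abcd}=\mathbb E\left[N_{ab}(u_cu_d-I_{cd})\right]. \tag{12}$$

**Step 1: moments.** In this step and the next, $S$ is any complex tensor whose flattenings $1|234$, $2|134$, $13|24$ and $14|23$ have norm at most one. Define

$$Q_{ab}=\sum_{c,d}S_{abcd}(u_cu_d-I_{cd}).$$

We claim that, for every integer $p\ge1$,

$$\|\mathbb E(QQ^*)^p\|\le(4p)^{2p}. \tag{13}$$

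Wick's formula expresses the expectation as a sum over pairings of the $4p$ Gaussian indices, with no pair inside a single factor. Fix a pairing and read the matrix product from right to left. Along with the matrix index, carry one tensor copy of $\mathbb C^\rho$ for each pair that has been opened and not yet closed.

Each factor takes one of the indices $a,b$ as input and the other as output. Each of $c,d$ is an input if it closes a pair and an output if it opens one. The factor therefore acts as one of the four listed flattenings, up to transposition and conjugation, tensored with the identity on the other copies. So each pairing contributes a product of contractions. There are at most $(4p-1)!!\le(4p)^{2p}$ pairings, which proves (13).

**Step 2: weights on two indices.** We claim that, for all complex matrices $X_1,\dots,X_4$,

$$\left|\langle T,(X_1\otimes X_2\otimes X_3\otimes X_4)S\rangle\right|\le14\log\kappa\ \|H^{1/2}X_1\|_F\,\|H^{1/2}X_2\|_F\,\|X_3\|\,\|X_4\|. \tag{14}$$

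Applying a contraction to one index does not increase any flattening norm, so we may assume $X_3=X_4=I$. By (12) and Cauchy–Schwarz, the left side equals

$$\left|\mathbb E\operatorname{tr}(NX_1QX_2^\top)\right|\le\left(\mathbb E\operatorname{tr}(X_1^*NX_1\,QQ^*)\right)^{1/2}\|H^{1/2}X_2\|_F.$$

Normalize $\|H^{1/2}X_1\|_F=1$. Then $Y\mapsto\mathbb E\operatorname{tr}(X_1^*NX_1Y)$ is a positive functional on random matrices with value one at $I$. Jensen's inequality for the induced spectral measure of $QQ^*$ gives

$$\left(\mathbb E\operatorname{tr}(X_1^*NX_1QQ^*)\right)^p\le\mathbb E\operatorname{tr}\left(X_1^*NX_1(QQ^*)^p\right)\le\kappa\,\|\mathbb E(QQ^*)^p\|.$$

Thus (14) holds with $4p\kappa^{1/(2p)}$ in place of $14\log\kappa$.

For $\kappa\ge2$, take $p=\lceil\log\kappa\rceil\le2\log\kappa$. The constant is at most $8\sqrt e\log\kappa\le14\log\kappa$.

For $1<\kappa<2$, apply the same estimate with $p=1$ to $N'=H+(N-H)/(\kappa-1)$, which satisfies $0\preceq N'\preceq2H$ and $\mathbb EN'=H$. Since $\mathbb EQ=0$, the constant for $N$ is at most $4\sqrt2(\kappa-1)\le14\log\kappa$.

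**Step 3: interpolation.** Write $\ell(S)=\langle T,(H^{-1/4}\Delta^{1/2})^{\otimes4}S\rangle$. Suppose that the four thin flattenings of $S$, together with $13|24$ and $14|23$, have norm at most one. Define

$$X(\zeta)=H^{-\zeta/2}\Delta^\zeta,\qquad \Phi(\zeta)=\left\langle T,\left(X(\zeta)^{\otimes2}\otimes X(1-\zeta)^{\otimes2}\right)S\right\rangle.$$

The function $\Phi$ is entire and bounded on the strip $0\le\operatorname{Re}\zeta\le1$.

On $\operatorname{Re}\zeta=1$, the matrix $X(1-\zeta)$ is unitary and $\|H^{1/2}X(\zeta)\|_F=\|\Delta\|_F$. So (14) gives $|\Phi|\le14\log\kappa\operatorname{tr}\Delta^2$. Because $T$ is symmetric, (14) also holds with the index pairs $(1,2)$ and $(3,4)$ exchanged. This gives the same bound on $\operatorname{Re}\zeta=0$. The three-lines theorem at $\zeta=1/2$ yields

$$|\ell(S)|\le14\log\kappa\ \operatorname{tr}\Delta^2. \tag{15}$$

The functional $\ell$ is invariant under permutations of the indices. Hence (15) holds whenever the thin flattenings and *any two* of $12|34$, $13|24$, $14|23$ have norm at most one.

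**Step 4: splitting.** Let $S$ be as in the lemma. Take a singular value decomposition of its $13|24$ flattening,

$$S_{abcd}=\sum_i\lambda_i(P_i)_{ac}(F_i)_{bd},$$

where $(P_i)$ and $(F_i)$ are orthonormal in the Frobenius inner product. The bounds on the thin flattenings say that each of

$$\sum_i\lambda_i^2P_iP_i^\top,\qquad\sum_i\lambda_i^2P_i^\top P_i,\qquad\sum_i\lambda_i^2F_iF_i^\top,\qquad\sum_i\lambda_i^2F_i^\top F_i$$

is at most $I$.

Let $L$ consist of the terms with $\lambda_i>1$. Dropping terms from these four sums shows that the thin flattenings of $L$ and of $S-L$ have norm at most one. The $12|34$ flattening of $L$ satisfies

$$\Big\|\sum_{\lambda_i>1}\lambda_iP_i\otimes F_i\Big\|\le\Big\|\sum_{\lambda_i>1}\lambda_iP_iP_i^\top\Big\|^{1/2}\Big\|\sum_{\lambda_i>1}\lambda_iF_i^\top F_i\Big\|^{1/2}\le1.$$

Replacing $F_i$ by $F_i^\top$ gives the same bound for $14|23$. So (15) applies to $L$.

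The tensor $S-L$ has $13|24$ norm at most one and $12|34$ norm at most two. So (15) applies to $(S-L)/2$. Adding the two estimates gives the constant $14+28=42$. $\square$

## Appendix D. Proof of Proposition 2

Let $J$ be the set of $k$ neurons being counted. We may assume $n=k-r\ge1$. Put $s^2=2r/n$.

**The curvature forced by a local minimum.** By (3), we have $U^\top U\preceq\nabla^2\Gamma\preceq\kappa U^\top U$ and $h_j\ge\sigma_j^2(A^\top A)_{jj}$. Therefore

$$-\delta\operatorname{diag}[h]\preceq\Xi\preceq\delta\operatorname{diag}[h].$$

By (11), each $j\in J$ has $h_j>0$ and $2\gamma_j\alpha_j/(1+\alpha_j)\ge(1-\delta)h_j$.

Take $y$ supported on $J$ with $\sum_j\beta_jy_jv_j=0$, and set $x_j=\beta_jy_j$. Then $w=0$. The penalty term in (9) equals $-\sum_j\gamma_j\alpha_j^2y_j^2/(1+\alpha_j)^2$, and (10) is at most $\delta\sum_jh_j(\alpha_j+\frac12)y_j^2$. Since $\mathcal L''(0)\ge0$,

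$$T[B,B]\ge\sum_{j\in J}h_jy_j^2\left[\frac{2\alpha_j}{1+\alpha_j}-4\delta(1+\alpha_j)\right]\ge\frac\tau2\sum_{j\in J}h_jy_j^2.$$

Indeed, the bracket is at least $\tau-8\delta$ when $\alpha_j\le1$, and at least $1-8\delta\alpha_j\ge\frac12$ otherwise.

Rescale the coordinates of $y$ and define $B(y)=\sum_{j\in J}y_jv_jv_j^\top/\sqrt{h_j}$. We have obtained a subspace $\mathcal Y\subset\mathbb R^J$ of dimension $n$ on which

$$T[B(y),B(y)]\ge\tfrac\tau2|y|^2. \tag{16}$$

We will use the following selection twice. If a linear map on $\mathcal Y$ has squared Frobenius norm at most $r$, then its $l=\lceil n/2\rceil$ smallest singular values are at most $s$. Let $y^{(1)},\dots,y^{(l)}$ be corresponding orthonormal right singular vectors, and put $B_i=B(y^{(i)})$. By (16),

$$\sum_{i=1}^lT[B_i,B_i]\ge\tau n/4. \tag{17}$$

**Proof of (5).** Put $\hat v_j=H^{1/4}v_j$, and let $Z$ have columns $\hat v_j\otimes\hat v_j/\sqrt{h_j}$ for $j\in J$. We have

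$$|\hat v_j|^4\le|v_j|^2h_j,\qquad \sum_{i\in J}\langle\hat v_i,\hat v_j\rangle^2\le h_j. \tag{18}$$

The first inequality is Cauchy–Schwarz, and the second follows from $\sum_iv_iv_i^\top=I$. The first gives $\|Z\|_F^2\le r$. The second gives $\|Z\|\le1$, because

$$|Zy|^2=\sum_{i,j}\frac{y_iy_j}{\sqrt{h_ih_j}}\langle\hat v_i,\hat v_j\rangle^2\le\sum_j\frac{y_j^2}{h_j}\sum_i\langle\hat v_i,\hat v_j\rangle^2\le|y|^2.$$

Let $\operatorname{tr}_2$ be the partial trace over the second tensor factor, and set

$$\Lambda=\operatorname{tr}_2(ZZ^\top)=\sum_{j\in J}\omega_j\hat v_j\hat v_j^\top,\qquad\omega_j=|\hat v_j|^2/h_j.$$

Using $\omega_i\omega_j\le(\omega_i^2+\omega_j^2)/2$ and (18), we get

$$\operatorname{tr}\Lambda^2=\sum_{i,j}\omega_i\omega_j\langle\hat v_i,\hat v_j\rangle^2\le\sum_j\omega_j^2h_j\le r.$$

Hence $\Delta=I+\Lambda$ satisfies $\operatorname{tr}\Delta^2\le4r$.

Apply the selection to $Z$, and let $S$ be the tensor whose $12|34$ flattening is $\sum_i(Zy^{(i)})(Zy^{(i)})^\top$. As a matrix it satisfies $0\preceq S\preceq ZZ^\top$ and $\|S\|\le\min\{1,s^2\}\le s$. The Gram matrix of its first thin flattening is

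$$\operatorname{tr}_2(S^2)\preceq s^2\operatorname{tr}_2S\preceq s^2\Lambda.$$

The other three thin flattenings have the same Gram matrix, since $S$ is unchanged by swapping indices within a pair or by swapping the two pairs.

Because $\Delta^{-1/2}$ is a contraction and $\Lambda\preceq\Delta$, the tensor $s^{-1}(\Delta^{-1/2})^{\otimes4}S$ satisfies the hypotheses of Lemma 4. With (17), this gives

$$\frac{\tau n}4\le\left\langle T,(H^{-1/4})^{\otimes4}S\right\rangle\le168\,rs\log\kappa.$$

So $(n/r)^{3/2}\le672\sqrt2\,\log\kappa/\tau\le1000\log\kappa/\tau$, which is (5).

**Proof of (6).** We may assume $n\ge2r$, so that $s\le1$. By (16), the map $y\mapsto B(y)$ is injective on $\mathcal Y$, and so $n\le r^2$.

The map $y\mapsto H^{1/2}B(y)$ has squared Frobenius norm at most $\sum_j|v_j|^2\le r$. Apply the selection to this map, and now define

$$D_i=H^{1/2}B_i,\qquad\Delta=I+\sum_iD_iD_i^\top,\qquad X(u)=\Delta^{-1/2}[D_1u,\dots,D_lu].$$

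Then $\operatorname{tr}\Delta\le2r$, and the Frobenius Gram matrix of the $D_i$ is at most $s^2I$. It follows that $\mathbb EXX^\top\preceq I$, that $\mathbb EX^\top X\preceq I$, and that $\|X(u)\|$ is $s$-Lipschitz in $u$.

A $\rho\times l$ Gaussian matrix series with these two variance bounds has expected norm at most $\sqrt{2\log(\rho+l)}$ (Tropp, 2015, Theorem 4.1.1). Thus $\mathbb E\|X\|\le2\sqrt{\log(2r)}$.

Put $N=\nabla^2\Gamma(u)$ and $M=\Delta^{1/2}H^{-1/2}NH^{-1/2}\Delta^{1/2}$. Then $\mathbb EM=\Delta$ and $0\preceq M\preceq\kappa\Delta$. By (12) and the symmetry of $T$,

$$T[B,B]=\mathbb E\left[(Bu)^\top N(Bu)\right]-\operatorname{tr}(BHB).$$

Hence (17) implies $\tau n/4\le\mathbb E\left[\|X\|^2\operatorname{tr}M\right]$.

The probability density $\operatorname{tr}M/\operatorname{tr}\Delta$, relative to the law of $u$, is at most $\kappa$. Under this density, Gaussian concentration bounds the probability of $\|X\|>2\sqrt{\log(2r)}+st$ by $\min\{1,\kappa e^{-t^2/2}\}$. Integrating this tail gives

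$$\frac{\tau n}4\le2r\left[8\log(2r)+4s^2(1+\log\kappa)\right].$$

Substituting $s^2=2r/n\le1$ and solving for $n$ proves (6). $\square$

## Appendix E. Proof of Proposition 3

All our examples have the same form. Choose columns $a_j$ of $A$, a vector $\xi$, numbers $\beta_j>0$, and a smooth even function $\Gamma$. Set

$$\sigma_j=1,\qquad\mu_j=\beta_j,\qquad G(A\mu+u)=\Gamma(u)-\langle\xi,u\rangle.$$

Formulas (8) and (9) do not depend on whitening. Here we use them with $u=A\epsilon$ and $v_j=a_j$. Evenness gives $\mathbb E\nabla\Gamma=0$ and $T_3=0$. The point is therefore stationary if

$$\gamma_j=\frac{h_j(1+\alpha_j)}{2\alpha_j},\qquad\langle\xi,a_j\rangle-b_j=\frac{h_j}{\beta_j}. \tag{19}$$

We always define $\gamma_j$ by the first equation. In the coordinates $(\mu,\sigma^2)$, the Hessian of $\mathcal L$ is then the quadratic form

$$w^\top Hw+\tfrac14T[B,B]+\sum_jh_jq_j,\qquad q_j=\frac{2(1-\alpha_j)x_j^2-4\beta_jx_jy_j+\alpha_j(2+\alpha_j)y_j^2}{2\alpha_j(1+\alpha_j)}. \tag{20}$$

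For $\alpha_j<1$, completing the square gives

$$q_j=\frac{1-\alpha_j}{\alpha_j(1+\alpha_j)}\Big(x_j-\frac{\beta_jy_j}{1-\alpha_j}\Big)^2-\frac{\alpha_j}{2(1-\alpha_j)}y_j^2. \tag{21}$$

It suffices to make (20) positive definite while keeping the eigenvalues of $\nabla^2\Gamma$ in an interval $[\lambda,\kappa\lambda]$ with $\lambda>0$. Dividing the energy by $\lambda$ then gives (3). When $b=0$, adding a constant makes $g$ nonnegative.

### E.1 Part (a)

Work in $\mathbb R^r$ with $\xi=e_1/\varepsilon$, where $\varepsilon>0$ is small.

Choose $r(r+1)/2$ fixed vectors $a_j$ with first coordinate one whose outer products form a basis of the symmetric matrices. This is possible because a quadratic form vanishing on that affine hyperplane is zero. Call these neurons *weak*, and give them $\beta_j=\varepsilon|a_j|^2$ and $b_j=0$.

Add $r-1$ *strong* neurons with columns $e_i+\varepsilon e_1$ for $2\le i\le r$, with $\beta_j=1+\varepsilon^2$ and $b_j=0$. If $b\neq0$ is allowed, add one more strong neuron with column $e_1$, $\beta_j=1$ and $b_j=1/\varepsilon-1$. These are the two claimed counts.

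Let $\phi(u)=e^{-|u|^2/2}=\mathbb E_\omega\cos\langle\omega,u\rangle$, where $\omega\sim\mathcal N(0,I)$. Define

$$\Gamma(u)=\tfrac12|u|^2+t\left(\phi(u)-\tfrac12u^\top\mathbb E[\nabla^2\phi(A\epsilon)]\,u\right).$$

Since $\|\nabla^2\phi\|\le1$, we can fix $t>0$ so small that the condition number is at most $\kappa$ for all $\varepsilon$. We have $H=I$, so (19) holds. Moreover,

$$T[B,B]=t\,\mathbb E_\omega\left[(\omega^\top B\omega)^2e^{-|A^\top\omega|^2/2}\right].$$

This form is positive definite on symmetric matrices, uniformly as $\varepsilon\to0$.

Suppose that (20) is nonpositive at unit vectors $(x,y)$ along a sequence $\varepsilon\to0$, and pass to a convergent subsequence. For weak neurons, the first coefficient in (21) diverges, while all other terms stay bounded. So their $x$-coordinates tend to zero. In the limit,

$$\tfrac14T[B,B]+\sum_{j\text{ strong}}\left(x_j^2-x_jy_j+\tfrac34y_j^2\right)\le0.$$

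This forces $B=0$ and all strong coordinates to vanish. The basis property then forces the weak $y$-coordinates to vanish as well, contradicting $|(x,y)|=1$. Hence (20) is positive definite for small $\varepsilon$. $\square$

### E.2 Part (b)

**The basic block.** Let $d\in\{4,16,64,\dots\}$. There are $d/2+1$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have squared inner product $1/d$ (Calderbank et al., 1997). Take $n=d/2$ of these bases, and call their vectors $f_i$.

Let $J$ contain exactly $d/4$ indices from each basis, so that $|J|=d^2/8$. The neurons are indexed by $J$ and have columns $a_j=(1,f_j)\in\mathbb R^{d+1}$. For a smooth even function $\phi$, put

$$\Gamma(u_0,u)=\tfrac12\left(u_0^2+|u|^2\right)+c_+\sum_{i\in J}\phi(\langle f_i,u\rangle)+c_-\sum_{i\notin J}\phi(\langle f_i,u\rangle).$$

The variance of $\langle f_i,u\rangle$ is $s_+=(n+3)/4$ for $i\in J$, and $s_-=(n-1)/4$ otherwise. Both lie in $[n/8,n]$.

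The inner products of the bases also show that $h_j=h$ is the same for all $j\in J$. So (19) holds with any common $\beta_j=\sqrt\alpha$, with $\xi=(h/\sqrt\alpha,0)$, with $b=0$, and with a common $\gamma$.

Let $p_s$ be the density of $\mathcal N(0,s)$. Put $\psi(s)=\int\phi''p_s''$ and $\psi_\pm=\psi(s_\pm)$. Let $Y_\nu$ be the sum of the $y_j$ in basis $\nu$, let $Y=\sum_\nu Y_\nu$, and let $\zeta_\nu=(Y-Y_\nu)/d$. With $y_i=0$ outside $J$, every $f_i$ in basis $\nu$ satisfies $\sum_jy_j\langle f_i,f_j\rangle^2=y_i+\zeta_\nu$. Consequently,

$$T[B,B]=c_+\psi_+\Big(|y|^2+2\sum_\nu Y_\nu\zeta_\nu\Big)+\frac d4\left(c_+\psi_++3c_-\psi_-\right)\sum_\nu\zeta_\nu^2.$$

By Cauchy–Schwarz within each basis,

$$2\sum_\nu Y_\nu\zeta_\nu=\frac2d\Big(Y^2-\sum_\nu Y_\nu^2\Big)\ge-\tfrac12|y|^2.$$

In view of (20) and (21), a strongly convex $\Gamma$ therefore gives a strict local minimum whenever $0<\alpha<1$ and

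$$c_+\psi_++3c_-\psi_-\ge0,\qquad\frac\alpha{1-\alpha}<\frac{c_+\psi_+}{4h}. \tag{22}$$

**A balanced choice of $J$.** Put $\eta_i=3$ on $J$ and $\eta_i=-1$ elsewhere. We claim that $J$ can be chosen so that

$$\Big\|\sum_{i:f_i\in\mathcal H}\eta_if_if_i^\top\Big\|\le C\sqrt d\qquad\text{for every affine half-space }\mathcal H. \tag{23}$$

Split each basis into groups of four, and place one uniformly random member of each group in $J$, independently across groups. Divide the sum in (23) into four sums according to the position within a group. In each of these, the $\eta_i$ are independent, centered and bounded.

Fix a unit vector $x$ and let $\omega_i=\langle f_i,x\rangle^2$. The matrices $f_if_i^\top-I/d$ from different bases span orthogonal subspaces. Bessel's inequality for $xx^\top$ gives $\sum_i(\omega_i-1/d)^2\le1$, and so $\sum_i\omega_i^2\le2$.

Half-spaces have VC dimension $d+1$. Their indicators therefore have $\varepsilon$-covering number at most $(2/\varepsilon)^{Cd}$ in $L^2$ of any probability measure (Vershynin, 2018, Theorem 8.3.18). Apply this to the measure with masses proportional to $\omega_i^2$. For each of the four sums, Dudley's inequality gives

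$$\mathbb E\sup_{\mathcal H}\Big|\sum_{i:f_i\in\mathcal H}\eta_i\omega_i\Big|\le C\sqrt d.$$

By the bounded differences inequality, the supremum exceeds its mean by $t$ with probability at most $e^{-t^2/16}$. Take a union bound over the four sums and over a $1/4$-net of at most $9^d$ unit vectors $x$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. This proves (23).

**First choice of $\phi$.** Fix a smooth even function $\chi$ that vanishes on $[0,3]$, is nondecreasing on $[3,4]$, and equals one on $[4,\infty)$. Take $J$ as in (23), and set

$$\phi''(x)=\chi(x/\sqrt n),\qquad c_+=3t,\qquad c_-=-t.$$

The function $\chi$ is a mixture of half-line indicators with total mass two. So (23) gives $\|\nabla^2\Gamma-I\|\le Ct\sqrt d$ everywhere. Choose $t=c\min\{1,\log\kappa\}/\sqrt d$ so that this is at most $\frac14\min\{1,\log\kappa\}$. Then the condition number is at most $\kappa$, and $h\le3$.

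For $s\le n$, both $p_s''$ and $p_s''''$ are positive on the support of $\phi''$. Since $\psi'(s)=\frac12\int\phi''p_s''''$, we obtain

$$\psi_+\ge\psi_-\ge\psi(n/8)=c/n.$$

Hence (22) holds whenever

$$\frac\alpha{1-\alpha}\le c\,\min\{1,\log\kappa\}\,d^{-3/2}. \tag{24}$$

**Second choice of $\phi$.** Let $\zeta$ be a standard normal variable, and define $\theta$ by $\mathbb P(|\zeta|>\theta)=2/\kappa$. When $\kappa$ exceeds an absolute constant, $\theta^2-1\ge\log\kappa$.

Choose $\phi''$ smooth, even and compactly supported, with values in $[0,1]$, vanishing on $|x|\le\theta\sqrt{s_+}$, and with $\mathbb E\phi''(\sqrt{s_+}\zeta)=1/\kappa$. Take $c_+=(\kappa-1)/n$ and $c_-=0$. Then $I\preceq\nabla^2\Gamma\preceq\kappa I$ and $h=2+c_+s_+/\kappa\le3$. Also,

$$\psi_+=\frac1{s_+}\mathbb E\left[\phi''(\sqrt{s_+}\zeta)(\zeta^2-1)\right]\ge\frac{\log\kappa}{\kappa n}.$$

Hence (22) holds whenever

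$$\frac\alpha{1-\alpha}\le c\,d^{-2}\log\kappa. \tag{25}$$

For the remaining bounded values of $\kappa$, (25) implies (24) once its constant is reduced.

**Assembling the blocks.** Set $\alpha=\tau\le1/2$ and

$$D=\max\left\{\left(\frac{\min\{1,\log\kappa\}}{\tau}\right)^{2/3},\ \left(\frac{\log\kappa}{\tau}\right)^{1/2}\right\}.$$

By (24) and (25), a block exists for every admissible $d\le cD$. Take the largest $d\in\{4,16,\dots\}$ with $d\le\min\{r-1,cD\}$, and form the direct sum of $\lfloor r/(d+1)\rfloor$ identical blocks. The sum has rank at most $r$, and it has at least $rd/20\ge c\min\{r^2,rD\}$ neurons with $\alpha_j=\tau$. Since $d\ge4$, this number is also at least $r/5$.

If no such $d$ exists, the claimed lower bound is of order $r$. In that case take $A=I_r$, $\Gamma=\frac12|u|^2$, $\xi=(1,\dots,1)$ and $\beta_j=1$. Then (20) equals $\sum_j(x_j^2-x_jy_j+\frac34y_j^2)$, which is positive definite, and all $r$ neurons have $\alpha_j=1$. $\square$
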